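# Sharp Limits on the Number of Steps in Multi-Step Projective Methods for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The three-step projective methods of Suantai et al. for the split feasibility problem build a half-space containing $C$, take three self-adaptive gradient steps, and project onto that half-space. We determine how far the number three can be raised. Let iteration $n$ take $k_n$ steps, each using either $Q$ itself or a newly built half-space containing $Q$, with relaxation parameters bounded away from $0$ and $4$. We consider consistent problems in Hilbert spaces whose subdifferentials are bounded on bounded sets. The method converges weakly to a solution of every such problem if and only if $k_n$ is bounded along a set of indices with bounded gaps. Thus every second inner loop may be arbitrarily long, but if $k_n\to\infty$, however slowly, there is a problem on which the iterates have no weak limit. If $\sum 1/k_n<\infty$, they can converge weakly to an infeasible point, even when $C$ is a ball. We also give a necessary and sufficient condition for strong convergence of the Halpern-type method on every such problem. For nondecreasing $k_n$ and anchor weights of order $1/n$, it reads $k_n=o(n)$. The counterexamples are infinite-dimensional, use the exact projection onto $Q$, and leave no choice of subgradients.

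**Keywords:** split feasibility problem; relaxed CQ algorithm; self-adaptive technique; multi-step method; counterexample

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

We work with the level sets

$$C=\{x\in H_1:c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\}. \tag{2}$$

Throughout, a *problem* means data of this kind such that $c$ and $q$ are continuous and convex, $\partial c$ and $\partial q$ are bounded on bounded sets, and the solution set $S$ is non-empty.

In 2002, Byrne [2] proposed the CQ algorithm

$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2. \tag{3}$$

In 2004, Yang [3] replaced $C$ and $Q$ by the half-spaces

$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\zeta_n,y-Ax_n\rangle\le0\}, \tag{4}$$

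where $\xi_n\in\partial c(x_n)$ and $\zeta_n\in\partial q(Ax_n)$. In 2012, López et al. [4] removed the need to know $\|A\|$. With $f_n(x)=\frac12\|(I-P_{Q_n})Ax\|^2$, their method is $x_{n+1}=P_{C_n}T_nx_n$, where

$$T_nx=x-\frac{\rho_nf_n(x)}{\|\nabla f_n(x)\|^2}\nabla f_n(x),\qquad \inf_n\rho_n(4-\rho_n)>0. \tag{5}$$

In 2019, Suantai et al. [5] studied the three-step method

$$x_{n+1}=P_{C_n}T_n^3x_n. \tag{6}$$

They proved weak convergence of (6) and strong convergence of its Halpern-type version, and they reported fewer iterations than with one step.

We ask how many steps can be taken before projecting onto $C_n$. If $Q_n$ is frozen, as in the literal form of (6), any number of steps amounts to one step with another relaxation parameter (Remark 1). We therefore let each step use $Q$ itself or a half-space built at the current point. As in (6), the half-space $C_n$ is built at $x_n$, so it is $k_n$ steps old when it is used.

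The closest results that we know give sufficient conditions for related schemes. The theorem on products of operators in Cegielski et al. [6, Theorem 2.12] concerns a fixed number of factors. Censor and Zaslavski [7] assume bounded string lengths, and Combettes and Eckstein [8] assume bounded delays. Hannah and Yin [9] allow unbounded delays for nonexpansive operators, with step-sizes adapted to the delays. Conditions of the form $\sum1/k_n=\infty$ go back to the quasi-cyclic control of Tseng and Bertsekas [10]. On the negative side, the examples of Hundal [11] and of Bauschke and Tung [12] show that alternating projections may converge weakly but not strongly. We borrow from them the idea of moving in short steps along a curve that tends weakly to zero. In our main example, weak convergence itself fails.

Our aim is to give conditions that are both necessary and sufficient. They are expressed through

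$$L_n=\min\Big\{L\in\mathbb N:\ L\sum_{m=n}^{n+L-1}\frac1{k_m}\ge1\Big\}, \tag{7}$$

a one-sided discrete analogue of Otelbaev's averaging function in Sturm–Liouville theory. Under the condition on $\rho_n$ in (5), Theorem 1 shows that weak convergence to a solution holds on all problems exactly when $\{L_n\}$ is bounded. Theorem 2 gives the exact condition for the Halpern-type method, for arbitrary weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Section 5 applies both theorems to explicit sequences.

## 2. Basic Concepts

We write $D=A^{-1}(Q)$, so that $S=C\cap D$, and $t_+=\max\{t,0\}$. The set of weak cluster points of $\{x_n\}$ is $\omega_w(x_n)$. An *interval* of indices is a finite set of consecutive positive integers. The letter $M$ denotes positive constants that may change from line to line.

Fix positive integers $k_n$ and parameters $\rho_n$ with $\inf_n\rho_n(4-\rho_n)>0$. Choose $\mu\in(0,1)$ such that $\mu\le\rho_n/2\le2-\mu$ for all $n$. Put

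$$W_n=\{m:n\le m<n+L_n\},\qquad W_n'=\{m:n\le m<n+L_n/2\}.$$

By (7), we have $L_n\le k_n$ and $\min_{m\in W_n}k_m\le L_n^2$. It follows from this and (7) that $\{L_n\}$ is bounded if and only if there is an integer $k$ such that any $k$ consecutive indices include an $m$ with $k_m\le k$.

**Lemma 1** (Opial; see [13])**.** *Let $F$ be a non-empty subset of a real Hilbert space. If $\lim_n\|x_n-v\|$ exists for every $v\in F$ and $\omega_w(x_n)\subset F$, then $\{x_n\}$ converges weakly to a point of $F$.*

### 2.1. The Iteration and Its Estimates

For $z\in H_1$, choose $\zeta\in\partial q(Az)$ and put

$$G_\lambda z=z-\lambda\frac{q(Az)}{\|A^*\zeta\|^2}A^*\zeta\ \text{ if }q(Az)>0,\qquad G_\lambda z=z\ \text{ otherwise}. \tag{8}$$

For $\lambda=\rho_n/2$, this is the step (5) with the half-space built at $Az$. If $q=\operatorname{dist}(\cdot,Q)$, it is the step (5) with $P_Q$ in place of $P_{Q_n}$. Both of our algorithms have the form

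$$\begin{aligned}
&z_{n,0}=x_n,\qquad z_{n,i+1}=G_{\rho_n/2}\,z_{n,i}\quad(0\le i<k_n),\qquad w_n=z_{n,k_n},\\
&y_n=P_{C_n}w_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,
\end{aligned}\tag{9}$$

where $u\in H_1$, $\alpha_n\in[0,1)$, and $C_n$ is given by (4). For a set $B$ of indices, write $\alpha(B)=\sum_{n\in B}\alpha_n$.

For $v\in D$, the subgradient inequality gives $\langle A^*\zeta,z-v\rangle\ge q(Az)$. Hence (8) is well defined and

$$\|G_\lambda z-v\|^2\le\|z-v\|^2-\frac{2-\lambda}{\lambda}\|G_\lambda z-z\|^2. \tag{10}$$

Define the continuous affine function $E_n(v)=\|x_n-v\|^2-\|y_n-v\|^2$, and fix $v\in S$. Since $C\subset C_n$, inequality (10) yields

$$E_n(v)\ge\frac\mu2\sum_{i<k_n}\|z_{n,i+1}-z_{n,i}\|^2+\|y_n-w_n\|^2. \tag{11}$$

In particular, $\|x_n-v\|\le\max\{\|x_1-v\|,\|u-v\|\}$, and all points in (9) lie in a bounded set. The first inner step, the Cauchy–Schwarz inequality, and the inclusion $y_n\in C_n$ give, respectively,

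$$q(Ax_n)_+^2\le ME_n(v),\qquad\|y_n-x_n\|^2\le Mk_nE_n(v),\qquad c(x_n)_+\le M\|y_n-x_n\|. \tag{12}$$

Since $c$ and $q$ are weakly lower semi-continuous, we obtain two facts.

- **(F1)** If $E_{n_i}(v)\to0$, then $\omega_w(x_{n_i})\subset D$.
- **(F2)** If $k_{n_i}E_{n_i}(v)\to0$, then $y_{n_i}-x_{n_i}\to0$ and $\omega_w(x_{n_i})\subset S$.

Finally, $\|x_{n+1}-v\|^2\le\alpha_n\|u-v\|^2+\|y_n-v\|^2$. So, for every interval $I$,

$$\sum_{n\in I}E_n(v)\le M(1+\alpha(I)). \tag{13}$$

The next lemma carries feasibility backwards from one index of a window $W_n$, across inner loops of any length.

**Lemma 2.** *For each sequence generated by (9), there is $x^*\in S$ with the following property. If*

$$\Gamma_i:=L_{n_i}\sum_{m\in W_{n_i}}\big(E_m(x^*)+\alpha_m\big)\to0, \tag{14}$$

*then $\omega_w(x_{n_i+1})\subset S$.*

**Proof.** Let $X$ be the closed linear span of $\{x_n\}$ and one point of $S$. Take a dense sequence $\{v_l\}$ in $S\cap X$ and weights $\beta_l>0$ with $\sum\beta_l=1$ and $\sum\beta_l\|v_l\|<\infty$. Put $x^*=\sum\beta_lv_l\in S$; this is the usual construction of a quasi-relative interior point. Since $E_m$ is continuous, affine, and non-negative on $S$, we have

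$$0\le E_m(v_l)\le E_m(x^*)/\beta_l.$$

By (7), $\sum_{m\in W_{n_i}}1/k_m\ge1/L_{n_i}$. Hence some $m_i\in W_{n_i}$ satisfies $k_{m_i}E_{m_i}(x^*)\le\Gamma_i$. Let $\bar x\in\omega_w(x_{n_i+1})$. Passing to a subsequence and using (F2) and $\alpha_{m_i}\le\Gamma_i$, we may assume that

$$x_{n_i+1}\rightharpoonup\bar x,\qquad x_{m_i}\rightharpoonup\hat x\in S\cap X,\qquad x_{m_i+1}-x_{m_i}\to0.$$

If $m_i=n_i$ infinitely often, then $\bar x=\hat x$. So assume that $m_i\ge n_i+1$ for all $i$. Then $n_i+1\in W_{n_i}$, and (F1) gives $\bar x\in D$.

By (10), inner steps do not increase the distance to $\bar x$. Therefore, by (11) and the Cauchy–Schwarz inequality,

$$\|x_{m_i}-\bar x\|-\|x_{n_i+1}-\bar x\|\le\sum_{m\in W_{n_i}}\big(\|y_m-w_m\|+M\alpha_m\big)\le\sqrt{\Gamma_i}+M\Gamma_i.$$

Thus the affine functions $\Phi_i(v)=\|x_{n_i+1}-v\|^2-\|x_{m_i}-v\|^2$ satisfy $\liminf_i\Phi_i(\bar x)\ge0$.

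On the other hand, for each $l$, telescoping gives a constant $M_l$ such that

$$|\Phi_i(v_l)|\le\sum_{m\in W_{n_i}}\big(E_m(v_l)+M_l\alpha_m\big)\to0.$$

The $\Phi_i$ have a common Lipschitz constant, so $\Phi_i(\hat x)\to0$. Since

$$\Phi_i(\hat x)-\Phi_i(\bar x)=2\langle x_{n_i+1}-x_{m_i},\bar x-\hat x\rangle\to2\|\bar x-\hat x\|^2,$$

we conclude that $\bar x=\hat x\in S$. $\square$

### 2.2. Problems with Prescribed Inner Steps

In the counterexamples, we first describe an orbit and then find a problem that generates it.

**Lemma 3.** *Let $p_j,g_j$ $(j\ge0)$ belong to a real Hilbert space $H$, with $\sum\|g_j\|^2<\infty$. Suppose that, for some $\kappa\in(0,1)$,*

$$\langle g_l,p_l\rangle>0\quad\text{and}\quad\langle g_j,p_l\rangle\le\kappa\langle g_l,p_l\rangle\qquad(j\ne l). \tag{15}$$

*Then there are a compact linear operator $A:H\to\mathbb R\times\ell^2$ and a closed convex cone $Q$ such that, for $q=\operatorname{dist}(\cdot,Q)$ and every $z=rp_l$ with $r>0$, the set $\partial q(Az)$ is a singleton and*

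$$G_\lambda z=z-\lambda\frac{\langle g_l,z\rangle}{\|g_l\|^2}g_l.$$

**Proof.** Let $\{e_j\}$ be the standard basis of $\ell^2$. Put

$$v_j=\big(\sqrt\kappa,\sqrt{1-\kappa}\,e_j\big),\qquad Ax=\Big(0,\frac1{\sqrt{1-\kappa}}\sum_j\langle g_j,x\rangle e_j\Big),$$

and let $Q=\{y:\langle v_j,y\rangle\le0\text{ for all }j\}$. Then $A$ is Hilbert–Schmidt, $A^*v_j=g_j$, $\|v_j\|=1$, and $\langle v_j,v_l\rangle=\kappa$ for $j\ne l$.

The projection of $Az$ onto the half-space $\{\langle v_l,\cdot\rangle\le0\}\supset Q$ is $Az-\langle g_l,z\rangle v_l$. By (15), this point lies in $Q$, so it equals $P_QAz$. Hence $q(Az)=\langle g_l,z\rangle>0$ and $\partial q(Az)=\{v_l\}$. $\square$

From now on, $H=\mathbb Ru\oplus L_2(\mathbb R)$, where $u$ is a unit vector. Let $\gamma(t)\in L_2(\mathbb R)$ be the function $x\mapsto\sqrt{3/2}\,(1-|x-t|)_+$. Then $\gamma(t)\rightharpoonup0$ as $t\to\infty$, and $\langle\gamma(t),\gamma(t+s)\rangle=K(s)$, where

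$$K(s)=\begin{cases}1-\frac32s^2+\frac34|s|^3,&|s|\le1,\\[2pt] \frac14(2-|s|)_+^3,&|s|\ge1.\end{cases} \tag{16}$$

The function $K$ is non-negative and of class $C^2$. Direct differentiation gives

$$|K'|\le1,\quad|K''|\le3,\quad K''(s)=-3+\tfrac92|s|\ \ (|s|\le1),\quad K'(s)\le-\tfrac34K(s)\ \ (s\ge\tfrac13). \tag{17}$$

Let $0<\varepsilon<1/12$. A *move* is specified by numbers $t\in\mathbb R$, $\sigma\ge0$, $\lambda\in[\mu,2-\mu]$, $\theta\in(0,\varepsilon]$, and $b\in\{0,\varepsilon\}$, with $\sigma\le1$ if $b\ne0$. Put $h=\lambda\theta$ and

$$p=\sigma u+\gamma(t),\qquad p^+=(\sigma+bh)u+(1-a)\gamma(t+h),\qquad d=p-p^+. \tag{18}$$

We choose $a$ so that $\|d\|^2=\lambda\langle d,p\rangle$. To see that this is possible, note that

$$\lambda\langle d,p\rangle-\|d\|^2=\lambda(a-bh\sigma)-(2-\lambda)(1-a)(1-K(h))-a^2-b^2h^2.$$

This is negative at $a=bh\sigma$. At $a=bh\sigma+4h\theta$, it is at least $(4-3-26\varepsilon^2)h^2>0$. We take the smallest root between these values, so that

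$$0\le bh\sigma<a<bh\sigma+4h\theta\le5\varepsilon h. \tag{19}$$

Since $\|d\|^2=a^2+2(1-a)(1-K(h))+b^2h^2$, we get

$$\|d\|^2=3h^2(1+O(\varepsilon)),\qquad\langle d,p\rangle=3h\theta(1+O(\varepsilon)). \tag{20}$$

The constants in $O(\cdot)$ depend only on $\mu$.

**Lemma 4.** *The following holds if $\varepsilon$ is small enough, depending only on $\mu$. Consider moves indexed by $j\ge0$ such that $t_{j+1}=t_j+h_j$, $|\log(\theta_{j+1}/\theta_j)|\le\varepsilon$, and*

$$\sigma_j-\sigma_l\le|t_l-t_j|\quad\text{for all }l,\text{ whenever }b_j\ne0. \tag{21}$$

*Then there are a compact linear operator $A$ and a closed convex cone $Q$ such that, for $q=\operatorname{dist}(\cdot,Q)$, we have $G_{\lambda_j}(rp_j)=rp_j^+$ for all $j$ and $r>0$. The subgradient used in each of these steps is unique.*

**Proof.** Put $\Lambda_j=\sum_{i<j}\lambda_i$ and $g_j=e^{-\Lambda_j}d_j/\langle d_j,p_j\rangle$. By (20), $\|g_j\|=O(e^{-(\mu-\varepsilon)j}/\theta_0)$, which is square-summable for $\varepsilon<\mu$. Since $\|d_j\|^2=\lambda_j\langle d_j,p_j\rangle$, the conclusion follows from Lemma 3 once (15) is verified.

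Fix $l\ne j$, and write

$$h=h_j,\qquad s=t_l-t_j,\qquad\Delta=\Lambda_l-\Lambda_j,\qquad\Pi=\frac{\langle d_j,p_l\rangle}{\langle d_j,p_j\rangle}.$$

We must bound $\Pi e^\Delta$ above by a constant smaller than $1$. We have

$$\langle d_j,p_l\rangle=K(s)-(1-a_j)K(s-h)-b_jh\sigma_l. \tag{22}$$

Subtracting the same identity for $l=j$, and using $|K'|\le1$, (19), and (21), we obtain

$$\langle d_j,p_l-p_j\rangle\le\int_0^s\!\!\int_0^hK''(x-y)\,dy\,dx+6\varepsilon h|s|. \tag{23}$$

*Case 1: $l<j$.* Here $|\Delta|\ge\mu(j-l)\ge\mu$, and

$$|s|=\sum_{i=l}^{j-1}\lambda_i\theta_i\le\theta_j|\Delta|e^{\varepsilon|\Delta|/\mu}.$$

By (20), (23), and $|K''|\le3$, we have $\Pi\le1+(1+O(\varepsilon))|s|/\theta_j$. Hence

$$\Pi e^\Delta\le(1+|\Delta|)\,e^{-|\Delta|+O(\varepsilon)|\Delta|}.$$

Put $\mu'=1-\mu^{-1}\log(1+\mu)>0$. By concavity, $\log(1+|\Delta|)\le(1-\mu')|\Delta|$. So $\Pi e^\Delta\le e^{-\mu\mu'/2}$ for small $\varepsilon$.

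*Case 2: $l>j$ and $s\le1/2$.* Since $s\ge h$, the integrand in (23) is at most $-3+\frac92s$. Thus

$$\Pi\le1-(1+O(\varepsilon))\Big(1-\frac32s-2\varepsilon\Big)\frac s{\theta_j}.$$

If $s\ge5\theta_j$, this gives $\Pi\le-\frac14+O(\varepsilon)\le0$.

Suppose that $s<5\theta_j$. From $\theta_i-\theta_{i+1}\le\varepsilon\theta_i\le\varepsilon h_i/\mu$, we get $\theta_i\ge(1-5\varepsilon/\mu)\theta_j$ for $j\le i\le l$. Therefore $\mu\le\Delta\le s/\theta_j+O(\varepsilon)\le6$. Since $s<5\varepsilon$, we obtain $\Pi\le1-\Delta+O(\varepsilon)$, and so

$$\Pi e^\Delta\le(1-\Delta)e^\Delta+O(\varepsilon)\le(1-\mu)e^\mu+O(\varepsilon).$$

The last bound is smaller than $1$ for small $\varepsilon$.

*Case 3: $l>j$ and $s>1/2$.* Now $s-h\ge1/3$. By (17) and (19),

$$K(s)\le e^{-3h/4}K(s-h)\le(1-a_j)K(s-h).$$

So (22) gives $\Pi\le0$. This proves (15). $\square$

Fix such an $\varepsilon$, and put $k_*=4/(\mu\varepsilon)$. We next choose the numbers $\theta_j$.

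Number the inner steps of all iterations consecutively by $j=0,1,2,\dots$. Let $Z_n$ be the set of the $k_n$ numbers belonging to iteration $n$, and put $\lambda_j=\rho_n/2$ for $j\in Z_n$. Given a non-empty set $J$ of indices with $k_n\ge k_*$ on $J$, define

$$\bar\theta_j=\begin{cases}4/(\mu k_n),&j\in Z_n,\ n\in J,\\0,&\text{otherwise},\end{cases}\qquad\theta_j=\sup_l\bar\theta_l\,e^{-\varepsilon|j-l|}. \tag{24}$$

Then $0<\theta_j\le\varepsilon$ and $|\log(\theta_{j+1}/\theta_j)|\le\varepsilon$. Put $t_0=0$ and $t_{j+1}=t_j+h_j$, and let $s_n=t_{\min Z_n}$. For every interval $I$,

$$s_{n+1}-s_n\ge4\quad(n\in J),\qquad\sum_{n\in I}\sum_{j\in Z_n}\theta_j^2\le M\Big(1+\sum_{n\in I\cap J}\frac1{k_n}\Big), \tag{25}$$

where $M$ depends only on $\mu$. The first bound follows from $\theta_j\ge\bar\theta_j$. For the second, sum $\theta_j^2\le\sum_l\bar\theta_l^2e^{-2\varepsilon|j-l|}$ over $Z=\bigcup_{n\in I}Z_n$. The terms with $l\in Z$ contribute at most $M\sum_{n\in I\cap J}1/k_n$. Those with $l\notin Z$ contribute at most $M$, because $Z$ consists of consecutive integers and $\bar\theta_l\le\varepsilon$.

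### 2.3. The Main Construction

Put $\phi_*=\arctan\varepsilon$ and $L_*=k_*+7$. Let $N$ be a non-empty set of indices with $L_n\ge L_*$ on $N$. Define

$$\phi_m=\phi_*\max\Big\{\frac{n+L_n-1-m}{L_n-1}:\ n\in N,\ m\in W_n\Big\}, \tag{26}$$

where the maximum of the empty set is $0$. On an isolated window, $\phi_m$ starts at $\phi_*$ and falls linearly to $0$. In the orbit below, one long inner loop tilts the iterate towards $u$, and the projections onto $C_n$ slowly tilt it back.

**Lemma 5.** *Let $N$ be as above and $\{\alpha_n\}\subset[0,1)$. There are a problem in $H_1=H\oplus\ell^2$, a starting point, and numbers $R_n>0$ with the following properties.*

*(i) The operator $A$ is compact, $C$ and $Q$ are cones, $q=\operatorname{dist}(\cdot,Q)$, and $P_Su=0$. All subgradients used in (9) are unique.*

*(ii) The sequence (9) satisfies $\|y_n\|\ge R_n$ and $\langle u,y_n\rangle=R_n\sin\phi_n$.*

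*(iii) For every interval $I=\{n',\dots,n''\}$,*

$$R_{n''+1}\ge e^{-M(1+\Sigma(I))}\Big(R_{n'}+\sum_{m\in I}\alpha_m\sin\min\{\phi_m,\phi_{m+1}\}\Big)\prod_{m\in I}(1-\alpha_m), \tag{27}$$

*where $M$ depends only on $\mu$, and $\Sigma(I)$ is the sum of $1/L_n$ over all $n\in N$ with $W_n\cap I\ne\emptyset$.*

**Proof.** Let $J=\{m:\phi_m>0\}=\bigcup_{n\in N}\{n,\dots,n+L_n-2\}$. For $n\in N$, the minimality in (7) gives

$$\sum_{m=n}^{n+L_n-2}\frac1{k_m}<\frac1{L_n-1}.$$

Hence $k_m\ge k_*$ on $J$, and we may use (24). If $m\in J$ and $n$ attains the maximum in (26), then $\phi_m-\phi_{m+1}\le\phi_*/(L_n-1)$. Each $n$ does so for at most $L_n-1$ indices $m\in J$. Consequently,

$$\sum_{m\in I\cap J}\frac1{k_m}\le2\Sigma(I),\qquad\sum_{m\in I}(\phi_m-\phi_{m+1})_+^2\le2\Sigma(I). \tag{28}$$

*Step 1: an orbit in $H$.* All points of the orbit will have the form $r(\sigma u+\gamma(t))$ with $r>0$ and $\sigma\ge0$. We call $\sigma$ the *slope*.

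Start with $x_1=\gamma(0)$. Given $x_n$ of this form with $t=s_n$, apply the moves $rp_j\mapsto rp_j^+$ for $j\in Z_n$ in order, where $\sigma_j$ is the current slope. Take

$$b_j=\varepsilon\quad\text{if }n\in J,\ \ s_n+1\le t_j<s_n+3,\ \text{ and }\ \sigma_j\le\tan\phi_n,$$

and $b_j=0$ otherwise. Call the resulting point $w_n$. The slope $\sigma_j^+$ of $p_j^+$ satisfies

$$\sigma_j^+-\sigma_j=a_j\sigma_j^++b_jh_j\ge0. \tag{29}$$

If $n\in J$, the slope of $w_n$ exceeds $\tan\phi_n$. Otherwise, $b_j=\varepsilon$ for every $j$ with $s_n+1\le t_j<s_n+3$. The corresponding $h_j$ have sum at least $2-2\varepsilon>1$, so (29) would make the slope larger than $\varepsilon\ge\tan\phi_n$.

The vectors

$$v_n=\sin\phi_n\,u+\cos\phi_n\,\gamma(s_{n+1}),\qquad\xi_n=u-\tan\phi_n\,\gamma(s_{n+1})$$

are orthogonal and span a plane containing $w_n$. Write $w_n=R_nv_n+\nu_n\xi_n$, where $R_n>0$ and $\nu_n\ge0$. Put $y_n=R_nv_n$ and $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$. This completes the recursion.

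We check (21). Let $b_j\ne0$ with $j\in Z_n$, so that $\sigma_j\le\varepsilon$. If $|t_l-t_j|\ge1$, there is nothing to prove. Otherwise, $l\in Z_n$ by (25). For $l>j$, we have $\sigma_l\ge\sigma_j$. For $l<j$, (19) and (29) give $\sigma_j-\sigma_l\le6\varepsilon(t_j-t_l)$. So Lemma 4 supplies $A$ and $Q$ for which the inner loop of (9) takes $x_n$ to $w_n$.

*Step 2: the half-spaces.* If $n\in J$, then $\nu_n>0$. If $n\notin J$, then $\xi_n=u$ and $\nu_n=\langle u,w_n\rangle=\langle u,x_n\rangle$. When this number is zero, redefine $\xi_n=0$ and $\nu_n=1$. For all $m$ and $n$, we now have

$$\nu_n>0,\quad y_n=w_n-\nu_n\xi_n,\quad\langle\xi_n,y_n\rangle=0,\quad\langle\xi_m,x_n\rangle\le\langle u,x_n\rangle=\langle\xi_n,x_n\rangle. \tag{30}$$

The last inequality holds because $K\ge0$ and $\langle u,x_n\rangle\ge0$. For $n\in J$, the last equality holds because $\gamma(s_n)\perp\gamma(s_{n+1})$ by (25). This is where the age of the half-space $C_n$ is used.

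*Step 3: the function $c$.* We add coordinates to make the subgradients unique. Let $\{e_n\}$ be the standard basis of the summand $\ell^2$ of $H_1$, and extend $A$ by zero on this summand. Put $\pi_n=\prod_{m<n}(1-\alpha_m)$. Choose $0<\delta_n\le2^{-n}$ successively so small that $\eta_n:=\pi_n\delta_n/\nu_n\le1$ and $\{\eta_n\delta_n\}$ is strictly decreasing. Define

$$\tilde\xi_n=\xi_n+\eta_ne_n,\qquad\tilde x_n=x_n+\pi_n\sum_{m\ge n}\delta_me_m,\qquad c(x)=\max\Big\{\langle u,x\rangle,\ \sup_m\langle\tilde\xi_m,x\rangle\Big\}.$$

The function $c$ is sublinear and $2$-Lipschitz. Also, $0\in S\subset\{\langle u,\cdot\rangle\le0\}$, so $P_Su=0$.

By (30), $\langle\tilde\xi_n,\tilde x_n\rangle=\langle u,x_n\rangle+\pi_n\eta_n\delta_n$. Every other linear form in the definition of $c$ is at most $\langle u,x_n\rangle+\pi_n\eta_{n+1}\delta_{n+1}$ at $\tilde x_n$. Since the forms are uniformly bounded, $c=\langle\tilde\xi_n,\cdot\rangle$ near $\tilde x_n$. Thus $\partial c(\tilde x_n)=\{\tilde\xi_n\}$, and the half-space built at $\tilde x_n$ is $C_n=\{\langle\tilde\xi_n,\cdot\rangle\le0\}$.

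The inner loop takes $\tilde x_n$ to $\tilde w_n=w_n+\pi_n\sum_{m\ge n}\delta_me_m$. The point

$$\tilde y_n=\tilde w_n-\nu_n\tilde\xi_n=y_n+\pi_n\sum_{m>n}\delta_me_m$$

is orthogonal to $\tilde\xi_n$, and $\nu_n>0$, so $\tilde y_n=P_{C_n}\tilde w_n$. Finally, $\alpha_nu+(1-\alpha_n)\tilde y_n=\tilde x_{n+1}$. Hence $\{\tilde x_n\}$ is the sequence (9) started at $\tilde x_1$, and (i) and (ii) hold for it.

*Step 4: the estimate (27).* For $z=r(\sigma u+\gamma(t))$, put

$$V_n(z)=\max_{0\le\phi\le\phi_n}r(\sigma\sin\phi+\cos\phi).$$

The slope of $w_n$ is at least $\tan\phi_n$, so $V_n(w_n)=R_n$.

We claim that $V_n(p_j^+)\ge(1-8\theta_j^2)V_n(p_j)$ for $j\in Z_n$. If $b_j=0$, the move only multiplies the coefficient of $\gamma$ by $1-a_j\ge1-8\theta_j^2$. If $b_j\ne0$, then $V_n(p_j)=(1+\sigma_j^2)^{1/2}$, attained at $\phi=\arctan\sigma_j$. Using the same $\phi$ and (19), we get

$$V_n(p_j^+)\ge\frac{1+\sigma_j^2-(a_j-b_jh_j\sigma_j)}{(1+\sigma_j^2)^{1/2}}\ge(1-8\theta_j^2)V_n(p_j).$$

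This proves the claim.

Now bound $V_{m+1}(x_{m+1})$ from below by taking $\phi=\psi_m:=\min\{\phi_m,\phi_{m+1}\}$. We obtain

$$R_{m+1}\ge\exp\Big(-16\sum_{j\in Z_{m+1}}\theta_j^2\Big)\Big[(1-\alpha_m)R_m\cos\big((\phi_m-\phi_{m+1})_+\big)+\alpha_m\sin\psi_m\Big].$$

Since $\cos x\ge e^{-x^2}$ on $[0,1]$, this gives $R_{m+1}\ge F_m(R_m+\alpha_m\sin\psi_m)$, where

$$F_m=(1-\alpha_m)\exp\Big(-(\phi_m-\phi_{m+1})_+^2-16\sum_{j\in Z_{m+1}}\theta_j^2\Big)\le1.$$

Iterating over $m\in I$ and applying (25) and (28) proves (27). The shift of $I$ by one index changes the sum of $1/k_m$ by at most $1$. $\square$

## 3. Weak Convergence Result

We say that a property *always holds* if it holds for every problem in every pair of real Hilbert spaces, every starting point (and anchor, if present), and every choice of subgradients. The parameter sequences remain fixed.

---

**Algorithm 1:** The multi-step projective method.

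Choose $x_1\in H_1$. Given $x_n$, form $C_n$ by (4). Starting from $x_n$, take $k_n$ steps (8) with $\lambda=\rho_n/2$ to obtain $w_n$, and set

$$x_{n+1}=P_{C_n}w_n.$$

---

**Remark 1.** In (6), the half-space $Q_n$ is frozen, and we read a step at a zero of $f_n$ as a null step. Each nonzero step then moves along $-A^*\zeta_n$ and multiplies the positive value $q(Ax_n)+\langle\zeta_n,Ax-Ax_n\rangle$ by $1-\rho_n/2$. Hence $k$ such steps equal one step with parameter

$$2-2(1-\rho_n/2)^k\ \text{ if }\rho_n<2,\qquad\rho_n\ \text{ if }\rho_n\ge2.$$

So the literal method (6) is Algorithm 1 with $k_n\equiv1$ and other admissible parameters. For $\rho_n=2$, it coincides with the method of [4]. The compressed sensing experiments in [5] have $\rho_n=2$ and a singleton $Q$, and report different iteration counts for the two methods. This suggests that $P_Q$ was used there, which is the case $k_n\equiv3$, $q=\operatorname{dist}(\cdot,Q)$ of Algorithm 1.

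**Theorem 1.** *Let $\{k_n\}$ be positive integers and let $\inf_n\rho_n(4-\rho_n)>0$. For Algorithm 1, the following statements hold.*

*(a) The sequence $\{x_n\}$ always converges weakly to a point of $S$ if and only if $\sup_nL_n<\infty$. If this condition fails, there is a problem on which $\{x_n\}$ has no weak limit.*

*(b) The sequence $\{x_n\}$ always has a weak cluster point in $S$ if and only if $\sum_n1/k_n=\infty$. The same condition is necessary and sufficient for weak convergence to a point of $S$ on all problems with $S\cap\operatorname{int}C\ne\emptyset$. If it fails, there is such a problem in which $C$ is the closed unit ball and $\{x_n\}$ converges weakly to a point of norm $2$.*

*(c) The relation $\|x_{n+1}-x_n\|\to0$ always holds if and only if $\sup_nk_n<\infty$.*

*In all counterexamples, $A$ is compact, $q=\operatorname{dist}(\cdot,Q)$, and the subgradients used are unique.*

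**Proof.** Here $\alpha_n=0$ and $x_{n+1}=y_n$. For each $v\in S$, (11) and (13) show that $\{\|x_n-v\|\}$ is nonincreasing and $\sum E_n(v)<\infty$.

We first prove sufficiency. If $\{L_n\}$ is bounded, then (14) holds with $n_i=i$. Lemma 2 gives $\omega_w(x_n)\subset S$, and Lemma 1 gives the convergence in (a). If $\{k_n\}$ is bounded, then (12) gives the relation in (c).

If $\sum1/k_n=\infty$, then $\liminf k_nE_n(v)=0$, so (F2) gives a weak cluster point in $S$. Suppose, in addition, that $C$ contains a ball of radius $r>0$ centered at $v\in S$. This ball lies in $C_n$, so $\langle w_n-y_n,y_n-v\rangle\ge r\|w_n-y_n\|$. Hence

$$2r\|w_n-y_n\|\le\|w_n-v\|^2-\|y_n-v\|^2\le E_n(v),$$

and $\sum\|w_n-y_n\|<\infty$. For each $v'\in D$, (10) gives $\|x_{n+1}-v'\|\le\|x_n-v'\|+\|w_n-y_n\|$, so $\lim\|x_n-v'\|$ exists. By (F1), $\omega_w(x_n)\subset D$. Lemma 1 with $F=D$ shows that $\{x_n\}$ converges weakly, and its limit is the cluster point in $S$ found above.

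Next, we prove necessity in (a). If $\{L_n\}$ is unbounded, choose an infinite set $N$ with pairwise disjoint windows $W_n$, such that $L_n\ge L_*$ on $N$ and $\sum_{n\in N}1/L_n<\infty$. Apply Lemma 5. Taking $n'=1$ in (27), we get $R:=\inf_nR_n>0$. For $n\in N$, we have $\phi_n=\phi_*$ and $\phi_{n+L_n-1}=0$. Therefore,

$$\langle u,x_{n+1}\rangle\ge R\sin\phi_*>0\quad\text{and}\quad\langle u,x_{n+L_n}\rangle=0\qquad(n\in N).$$

So $\{x_n\}$ has no weak limit.

It remains to prove necessity in (b) and (c). Suppose that $\{k_n\}$ is unbounded. Choose an infinite set $J$ with $k_n\ge k_*$ on $J$ and $\sum_{n\in J}1/k_n<\infty$. If $\sum_n1/k_n<\infty$, choose $J$ cofinite. Use (24), take all $b_j=0$, and apply the moves in succession, starting from $2u+\gamma(0)$. The resulting points are

$$2u+r_j\gamma(t_j),\qquad r_0=1,\quad r_{j+1}=(1-a_j)r_j,\quad0<a_j\le8\theta_j^2.$$

By (25), $\sum\theta_j^2<\infty$, so $r_j$ decreases strictly to some $r_\infty>0$. Let $x_n$ be the point with $j=\min Z_n$. Lemma 4 gives $A$ and a cone $Q$ for which the $n$-th inner loop takes $x_n$ to $x_{n+1}$. By (25), $s_n\to\infty$, so $x_n\rightharpoonup2u$. Moreover,

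$$\|x_{n+1}-x_n\|\ge r_\infty,\qquad\frac{\langle x_n,x_{n+1}\rangle}{\|x_n\|^2}\le\frac4{4+r_\infty^2}\qquad(n\in J). \tag{31}$$

With $c\equiv-1$, we have $C_n=H$, and Algorithm 1 generates $\{x_n\}$. This proves necessity in (c).

Now let $J$ be cofinite. The ratio in (31) is less than $1$ for every $n$, because $\|x_{n+1}\|<\|x_n\|$. So there is $\beta\ge2$ such that it is at most $1-1/\beta$ for all $n$. Take $c(x)=\|x\|^\beta-1$. Then $C$ is the closed unit ball, $0\in S\cap\operatorname{int}C$, and

$$c(x_n)+\langle\nabla c(x_n),x_{n+1}-x_n\rangle\le\|x_n\|^\beta-1-\|x_n\|^\beta<0.$$

Thus $x_{n+1}\in C_n$, and Algorithm 1 again generates $\{x_n\}$. Its weak limit $2u$ lies outside $C$. This proves necessity in (b). $\square$

**Remark 2.** The failures in (a) and (b) require both infinite dimension and an outdated half-space. For any $\{k_n\}$, we have $\omega_w(x_n)\subset D$ and $x_{n+1}-w_n\to0$.

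If $\dim H_1<\infty$, take $x_{n_i}\to\bar x\in D$. Then $w_{n_i}\to\bar x$ by (10), and the last inequality in (12) gives $\bar x\in S$. Hence $x_n\to\bar x$.

If instead $C_n$ is built at $w_n$, then $c(w_n)_+\le M\|x_{n+1}-w_n\|\to0$. So $\omega_w(x_n)\subset S$ in any dimension, and Lemma 1 gives weak convergence.

## 4. Strong Convergence Result

An anchor changes the admissible growth of $k_n$.

---

**Algorithm 2:** The Halpern-type multi-step projective method.

Choose $x_1,u\in H_1$ and $\{\alpha_n\}\subset(0,1)$. Given $x_n$, compute $C_n$ and $w_n$ as in Algorithm 1, and set

$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_n}w_n.$$

---

Call a set $B$ of indices *negligible* if $\alpha(B\cap I_i)\to0$ for every sequence of intervals $I_i$ with $\min I_i\to\infty$ and $\sup_i\alpha(I_i)<\infty$. Put

$$\chi_n=L_n\,\alpha(W_n')=L_n\sum_{n\le m<n+L_n/2}\alpha_m. \tag{32}$$

**Theorem 2.** *Let $\{k_n\}$ be positive integers. Suppose that $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\inf_n\rho_n(4-\rho_n)>0$. Then Algorithm 2 always converges strongly to $P_Su$ if and only if*

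$$\{n:\chi_n>\eta\}\ \text{ is negligible for every }\eta>0. \tag{33}$$

*If (33) fails, there is a counterexample in which $A$ is compact, $C$ and $Q$ are cones, $q=\operatorname{dist}(\cdot,Q)$, and the subgradients used are unique.*

**Proof.** Both directions use the following *greedy selection* from a finite set $F$ of indices. Let $n_1=\min F$, and let $n_{i+1}$ be the least element of $F$ with $n_{i+1}\ge n_i+L_{n_i}/2$, as long as there is one. The sets $W'_{n_i}$ are pairwise disjoint and cover $F$.

*Sufficiency.* Assume (33), and put $\hat u=P_Su$. Fix $\eta>0$. We first show that

$$B=\{n:\langle u-\hat u,x_{n+1}-\hat u\rangle\ge\eta\}$$

is negligible.

Take $x^*$ from Lemma 2, and write $\mathcal E(F)=\sum_{m\in F}(E_m(x^*)+\alpha_m)$. There is $\delta>0$ such that

$$\mathcal E(W_n)\ge\delta/L_n\quad\text{for all sufficiently large }n\in B. \tag{34}$$

Otherwise, Lemma 2 would give $\bar x\in S$ with $\langle u-\hat u,\bar x-\hat u\rangle\ge\eta$, which contradicts $\hat u=P_Su$.

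Let $I$ be an interval with $\alpha(I)\le T$, starting so late that (34) holds on $B\cap I$. By (13), $\mathcal E(I)\le M(1+T)$. Fix $\eta'>0$, and let $n_1<\dots<n_r$ be the greedy selection from $F=\{n\in B\cap I:\chi_n\le\eta'\}$. Write $l_i=L_{n_i}$ and $Y=\sum_{i\le r}1/l_i$. Then

$$\alpha(F)\le\sum_{i\le r}\alpha(W'_{n_i})\le\eta'Y.$$

To bound $Y$, we divide the indices $i$ into three groups.

- Suppose that $i\le r-3$ and $n_i+l_i\le n_{i+3}$. The corresponding windows $W_{n_i}$ lie in $I$, and each index belongs to at most three of them. By (34), this group contributes at most $3\mathcal E(I)/\delta$.
- Suppose that $i\le r-3$ and $n_i+l_i>n_{i+3}$. Since $n_{i+3}-n_i\ge(l_i+l_{i+1}+l_{i+2})/2$, we have $l_i>l_{i+1}+l_{i+2}$. Hence $1/l_i\le\frac14(1/l_{i+1}+1/l_{i+2})$, and this group contributes at most $Y/2$.
- The indices $i>r-3$ contribute at most $3$.

Thus $Y\le6+6M(1+T)/\delta$, and

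$$\alpha(B\cap I)\le\eta'\big(6+6M(1+T)/\delta\big)+\alpha(\{n\in I:\chi_n>\eta'\}).$$

Let $\min I\to\infty$, use (33), and then let $\eta'\to0$. This shows that $B$ is negligible.

As in the usual analysis of Halpern-type methods [4,5], the bound $\|y_n-\hat u\|\le\|x_n-\hat u\|$ gives

$$\|x_{n+1}-\hat u\|^2\le(1-\alpha_n)\|x_n-\hat u\|^2+2\alpha_n\langle u-\hat u,x_{n+1}-\hat u\rangle. \tag{35}$$

Fix $T>0$. For large $n$, choose an interval $I_n$ ending at $n$ with $T\le\alpha(I_n)\le T+1$. Then $\min I_n\to\infty$. Iterating (35) over $I_n$, we obtain

$$\|x_{n+1}-\hat u\|^2\le Me^{-T}+2\eta+M\alpha(B\cap I_n),$$

with $M$ independent of $T$ and $\eta$. The last term tends to zero. Since $T$ and $\eta$ are arbitrary, $x_n\to\hat u$.

*Necessity.* Suppose that $B=\{n:\chi_n>\eta\}$ is not negligible. Then there are $T,\delta>0$ and intervals $I_i$ such that

$$\min I_i\to\infty,\qquad\alpha(I_i)\le T,\qquad\alpha(B\cap I_i)\ge\delta.$$

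Since $\chi_n\le L_n^2\sup_{m\ge n}\alpha_m$, we have $L_n\to\infty$ along $B$. Let $N_i$ be the greedy selection from $B\cap I_i$. Passing to a subsequence, we may assume that $L_n\ge L_*$ on $N_i$, that $\alpha_m\le1/2$ on $I_i$, and that $I_{i+1}$ lies to the right of $I_i$ and of all $W_n$ with $n\in N_i$. Apply Lemma 5 with $N=\bigcup_iN_i$.

For $n\in N_i$, we have $1/L_n<\alpha(W_n')/\eta$. These sets $W'_n$ are disjoint, and all but the last lie in $I_i$. Hence

$$\Sigma(I_i)=\sum_{n\in N_i}\frac1{L_n}\le1+\frac T\eta.$$

Each $m\in B\cap I_i$ lies in $W'_n$ for some $n\in N_i$. Since $L_n\ge7$, (26) gives

$$\min\{\phi_m,\phi_{m+1}\}\ge\phi_*\frac{L_n/2-2}{L_n-1}\ge\frac{\phi_*}4.$$

So, by (27),

$$\|y_{\max I_i+1}\|\ge e^{-M(2+T/\eta)}\,e^{-2T}\,\delta\sin(\phi_*/4)>0\qquad\text{for all }i.$$

Since $x_{n+1}-y_n\to0$, the sequence $\{x_n\}$ does not converge strongly to $P_Su=0$. $\square$

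**Corollary 1.** *Let $\inf_n\rho_n(4-\rho_n)>0$ and $0<a\le1$. Suppose that $n^a\alpha_n$ stays between two positive constants and that $\{k_n\}$ is nondecreasing. Then Algorithm 2 always converges strongly to $P_Su$ if and only if $k_n=o(n^a)$.*

**Proof.** If $k_n=o(n^a)$, then $\lceil\sqrt{k_{2n}}\rceil\le n$ for large $n$, and (7) gives $L_n\le\lceil\sqrt{k_{2n}}\rceil$. So $\chi_n\le Mk_{2n}n^{-a}\to0$, and (33) holds.

Otherwise, there is $\eta\in(0,1)$ with $k_i\ge\eta i^a$ for infinitely many $i$. For such an $i$ and $i\le n\le2i$, we have $L_n\ge l:=\sqrt{\eta i^a}$. Since $l\le i$,

$$\chi_n\ge\frac{l^2}2\min_{i\le m\le3i}\alpha_m\ge\eta'>0,$$

with $\eta'$ independent of $i$. The sums $\alpha(\{i,\dots,2i\})$ are bounded below by some $\delta>0$. So each of these intervals contains an interval $I$ with $\delta\le\alpha(I)\le\delta+1$, and (33) fails. $\square$

## 5. Examples

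Let $\inf_n\rho_n(4-\rho_n)>0$, and take $\alpha_n=1/(100n+1)$, as in the signal recovery experiments of [5]. In Table 1, "yes" means that the property always holds, and "no" means that it fails on some problem. The entries follow from Theorems 1 and 2 and Corollary 1. In the second row, $L_n\le3$, so $\chi_n\to0$.

**Table 1.** Guarantees for five choices of $k_n$.

| $k_n$ | Algorithm 1: $x_{n+1}-x_n\to0$ | Algorithm 1: weak limit in $S$ | Algorithm 2: $x_n\to P_Su$ | Algorithm 1: a weak cluster point in $S$ |
|---|---|---|---|---|
| $3$ | yes | yes | yes | yes |
| $3$ for even $n$, $2^n$ for odd $n$ | no | yes | yes | yes |
| $\lceil\log(n+1)\rceil$ | no | no | yes | yes |
| $n$ | no | no | no | yes |
| $n^2$ | no | no | no | no |

The second row shows that convergence can hold without the relation $x_{n+1}-x_n\to0$, on which the weak convergence proof in [5] relies.

Theorem 2 also shows how rare the short loops may be for these weights. Suppose that $k_n=3$ along a set of indices whose gaps near $n$ are $o(\sqrt n)$. Then $L_n=o(\sqrt n)$ and $\chi_n\to0$. So Algorithm 2 always converges strongly to $P_Su$, whatever the other $k_n$ are.

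Gaps of order $\sqrt n$ can be too large. Let $k_n=3$ when $n$ is a perfect square and $k_n=2^n$ otherwise. For $i^2<n\le i^2+i$, we have $L_n>i$, and hence

$$\chi_n\ge\frac{i^2}2\,\alpha_{(i+1)^2}\to\frac1{200}.$$

The interval $I_i=\{i^2,\dots,4i^2\}$ contains at least $i^2$ indices of this type, each with weight at least $1/(400i^2+1)$, while $\alpha(I_i)$ is bounded. So (33) fails.

## 6. Conclusions

Under the parameter conditions of [5], we have determined all sequences of inner step counts for which the two multi-step projective methods converge to a solution on every consistent problem of the form (1)–(2) with subdifferentials bounded on bounded sets. Without an anchor, short inner loops must recur with bounded gaps. With an anchor, the exact condition is (33), which permits growth $k_n=o(n)$ for nondecreasing $k_n$ and weights of order $1/n$. For Algorithm 1, the restriction comes from using an outdated half-space in infinite dimension, and it disappears when that half-space is built at the end of the inner loop.
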